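# Locally Stable Equilibria without Complementarity or a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a binary choice model with asymmetric, mixed-sign social interactions must have a locally stable equilibrium. I fix the interaction matrix and upper bounds on the taste densities, and examine the Jacobians of spectral radius one that they allow. If each has one as a simple eigenvalue, then a locally stable equilibrium exists for all smooth, symmetric, positive densities within the bounds and almost all private payoffs, and there are at least two when equilibrium is not unique. If one of them lacks the eigenvalue one, then some such specification has a unique, unstable equilibrium. For almost every interaction matrix, simplicity can be dropped, so the classification is exact. The proof rests on a fixed point theorem for smooth, asymptotically linear maps with Jacobians in a compact convex set, which needs neither an order nor a potential.

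**Keywords:** social interactions, discrete choice, local stability, strategic complements and substitutes, index theory.

## 1. Introduction

Applied work on social interactions usually takes observed behavior to be a locally stable equilibrium. When all agents conform, as in Brock and Durlauf (2001), such an equilibrium generically exists. When some agents differentiate, it may not. Volpe (2026) asks which interaction matrices can sustain stable behavior under strong spillovers, and gives a sufficient condition: one change of basis must make every Jacobian of the model nonnegative.

In this paper, I give a condition that is necessary and sufficient for almost every interaction matrix, when payoffs are unrestricted and taste densities are subject to given bounds. An equilibrium can lose stability by *tipping*, when an eigenvalue passes through one, or by *oscillation*, when an eigenvalue leaves the unit disc elsewhere. I show that stable equilibria are guaranteed exactly when stability cannot be lost by oscillation alone.

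In Section 2, I state this classification and give examples. Earlier existence results for strong interactions follow two main routes. The first uses an order or a field of cones that the best response preserves (Tarski, 1955; Amann, 1976; Milgrom and Roberts, 1990; Dancer and Hess, 1991; Forni and Sepulchre, 2016). Volpe's condition is of this kind, and recent work on pure equilibria in signed networks also relabels actions to recover complementarity (Vanelli et al., 2025; Neary, 2026). The second route uses a potential, which requires symmetry up to rescaling (Monderer and Shapley, 1996; Bramoullé, Kranton, and D'Amours, 2014; Bayer, Kozics, and Szőke, 2021). Both impose a common structure on all the Jacobians. My condition concerns the eigenvalues of one Jacobian at a time.

Next, in Section 3, I show that the classification is a case of a broader result. The index theorem gives an equilibrium whose Jacobian $\mathbf D$ satisfies $\det(I-\mathbf D)>0$ (Dierker, 1972). This does not imply stability, since two eigenvalues can exceed one. For almost every interaction matrix, I show that some equilibrium lies in the *connected component* of this inequality that contains weak interactions. Conversely, every point of that component occurs at the unique equilibrium of some specification. Hence any restriction on local responses that holds at all unique equilibria holds at some equilibrium of every nondegenerate specification.

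The proof labels each pair of equilibria by the direction of their difference and uses the labels to build a projection matrix. Its rank turns out to be twice the number of equilibria in the required component, minus two. Sorting solutions into classes and computing a degree for each goes back to Rabinowitz (1971), and labels on pairs of equilibria are central to the study of scalar parabolic equations (Fiedler and Rocha, 1996). Those labels count sign changes, whereas mine come from convexity alone. I am not aware of an earlier version of the projection identity or of the theorem it yields.

## 2. Model and Existence of Stable Equilibria

### 2.1. Equilibrium and Local Stability

I use the model of Volpe (2026). There are $K$ types of agents, each choosing a binary action. Type $k$ has private payoff $h_k$ and taste distribution $F_k$, and $J_{k\ell}$ measures its response to the expected average choice $m^\ell$ of type $\ell$. An equilibrium solves

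$$
m^k=F_k\Big(h_k+\sum_{\ell=1}^K J_{k\ell}m^\ell\Big),\qquad k=1,\dots,K. \tag{1}
$$

I hold fixed the matrix $\mathbf J=[J_{k\ell}]$ and bounds $b_k\in(0,\infty]$. A *specification* is a pair $(h,F)$ in which each $F_k$ is smooth and symmetric about zero, with a density $f_k>0$ satisfying $\sup f_k<b_k$. Standard logistic tastes are included when $b_k>1/4$.

The responsiveness of type $k$ is $\beta_k(m)=f_k(h_k+\sum_\ell J_{k\ell}m^\ell)$. The vector $\beta(m)$ lies in the open box

$$
\mathcal B=(0,b_1)\times\cdots\times(0,b_K).
$$

I write $\beta$ both for a vector and for the corresponding diagonal matrix. The Jacobian of (1) is $\mathbf D(m)=\beta(m)\mathbf J$.

Let $\rho$ denote the spectral radius. Under the iteration $m_t=F(h+\mathbf Jm_{t-1})$, an equilibrium is locally stable if $\rho(\mathbf D(m))<1$ and unstable if $\rho(\mathbf D(m))>1$ (Volpe, 2026, Lemma 1).

A specification is *regular* if $\det(I-\mathbf D(m))\neq0$ at every equilibrium. For each $F$, almost every $h$ is regular, by Sard's theorem applied to $y\mapsto y-\mathbf JF(y)$.

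### 2.2. A Classification of Interaction Matrices

Call $\beta\in\mathcal B$ *critical* if $\rho(\beta\mathbf J)=1$. An eigenvalue is *simple* if its algebraic multiplicity is one.

**Theorem 1.**

*(i) Suppose that one is a simple eigenvalue of $\beta\mathbf J$ at every critical $\beta$. Then every regular specification has a locally stable equilibrium. If it has more than one equilibrium, at least two are locally stable.*

*(ii) Suppose that one is not an eigenvalue of $\beta\mathbf J$ at some critical $\beta$. Then, for some $F$ and a nonempty open set of $h$, the specification $(h,F)$ is regular and has a unique equilibrium, which is unstable.*

*(iii) For Lebesgue-almost every $\mathbf J$, part (i) holds without the word "simple."*

Thus, for almost every $\mathbf J$, stable equilibria are guaranteed if and only if $\det(I-\beta\mathbf J)=0$ at every critical $\beta$. The criterion is finite-dimensional and does not require solving the model. When it holds, an unstable equilibrium implies at least two stable ones, which is the conclusion that Volpe's Property 2 draws from his Assumption A.

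That assumption requires one matrix $\mathbf B$ with $\mathbf B\mathbf D(m)\mathbf B^{-1}\geq0$ for all $m$. By the Perron–Frobenius theorem, part (i) applies whenever each critical $\beta\mathbf J$ is similar to an irreducible nonnegative matrix. The change of basis may differ from one $\beta$ to the next, and nothing is required when $\rho(\beta\mathbf J)<1$. The two conditions are not formally nested, since Assumption A concerns a single specification and permits repeated eigenvalues.

The theorem also covers slower adjustment. If a share $\lambda\in(0,1]$ of agents revises each period, the eigenvalues of $\mathbf D$ must lie in $U=\{z:|1-\lambda+\lambda z|<1\}$. In continuous time, they must lie in $U=\{z:\operatorname{Re}z<1\}$. In both cases, Theorem 1 holds with $\rho(\mathbf D)$ replaced by

$$
\rho_U(\mathbf D)=\inf\{t>0:\text{all eigenvalues of }\mathbf D\text{ lie in }tU\}.
$$

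The result has three limits. It concerns local stability and does not exclude coexisting cycles. Part (ii) chooses $F$, so it is not a necessary condition for the logit model alone. Finally, matrices with exact zeros or exact symmetry form a null set, so only parts (i) and (ii) are sure to apply to them.

### 2.3. Economic Examples

*Example 1 (Two Cohesive Groups and a Contrarian).* Let $b_k=1/3$ and

$$
\mathbf J=\begin{bmatrix}8&2&0\\2&8&2\\0&-2&0\end{bmatrix}.
$$

Type 2 imitates type 3, which differentiates from type 2. Take any $\beta\in[0,1/3]^3$. If $\beta_2=0$, the eigenvalues of $\beta\mathbf J$ are $8\beta_1,0,0$. Otherwise, its nonzero eigenvalues are the nonzero roots of

$$
\psi(z)=z-8\beta_2+\frac{4\beta_2\beta_3}{z}-\frac{4\beta_1\beta_2}{z-8\beta_1}.
$$

Suppose $|z|\geq1$. Then $|\operatorname{Im}\psi(z)|\geq\frac59|\operatorname{Im}z|$. For real $z$, we also have $\psi'(z)\geq\frac59$, and $\psi(z)<0$ when $z\leq-1$. So every eigenvalue of modulus at least one is real, positive, and simple. Part (i) therefore applies to $\mathbf J$ and, by compactness, to all nearby matrices.

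The usual arguments fail here. Since $J_{23}J_{32}<0$, no positive rescaling makes $\mathbf J$ symmetric. With logistic tastes and $h=-\frac12\mathbf J\mathbf 1$, the matrix $\mathbf D(\mathbf 1)^2$ has trace approximately $-5.3\times10^{-4}$, which rules out Assumption A. In the same specification, the equilibrium $m=\frac12\mathbf 1$ has $\det(I-\mathbf D)=\frac12$ and $\operatorname{tr}\mathbf D=4$. It has positive index and yet is unstable.

*Example 2 (Conformity on Average).* Let $b_k=b<\infty$ and $\mathbf J=\theta\mathbf 1\mathbf 1'+\mathbf E$, where $\theta>0$ and $n=\lceil 1/(\theta b)\rceil\leq K$. Roughly $n$ types must respond together for the common effect to cause tipping. Part (i) applies if every $n\times n$ submatrix of $\mathbf E$ has operator norm below $1/(3b)$.

To see why, set $s=\theta\sum_k\beta_k$ and $e=\|\beta^{1/2}\mathbf E\beta^{1/2}\|$. The function $\|\beta^{1/2}\mathbf E\gamma^{1/2}\|^2$ is convex in each of $\beta$ and $\gamma$. Evaluating it at the vertices of $\{0\leq\beta\leq b\mathbf 1,\ \sum_k\beta_k\leq nb\}$ gives $e<1/3$ when $s\leq1$. By scaling, $e<s/3$ when $s>1$.

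Now $\beta\mathbf J$ is similar to a symmetric matrix with eigenvalues $s,0,\dots,0$ plus a perturbation of norm $e$. At a critical point $s+e\geq1$, so $s>2e$ in either case. The discs of radius $e$ around $s$ and $0$ are then disjoint, and the first contains exactly one eigenvalue. That eigenvalue is real, simple, and dominant.

This condition allows very uneven interactions. Take $K=n^2$ and $\theta=1/(nb)$, and let the entries of $\mathbf E$ be independent fair draws from $\{\pm\theta n^{1/4}\}$. A random $n\times n$ sign matrix has norm $O(\sqrt n+t)$ with probability at least $1-2\exp(-t^2)$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, all the submatrices have norm $O(n^{-1/4}\sqrt{\log n})/b$ with probability tending to one. Stable equilibria are then guaranteed, although about half of all interactions are negative and $b\|\mathbf E\|\geq n^{1/4}$.

## 3. Locating Equilibria by Their Jacobians

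### 3.1. The Principal Region

Write $p(\beta)=\det(I-\beta\mathbf J)$, which is positive for small $\beta$. Define the *principal region* $\mathcal P$ as the connected component of $\{\beta\in\mathcal B:p(\beta)>0\}$ that contains all sufficiently small $\beta$. Let $\mathcal P^*$ be the component of $\{\beta\in\mathcal B:p(\beta)\geq0\}$ that contains $\mathcal P$.

**Theorem 2.**

*(i) Every regular specification has an equilibrium with $\beta(m)\in\mathcal P^*$. If it has more than one equilibrium, at least two have this property.*

*(ii) For each $\beta^*\in\mathcal P$, some regular specification has a unique equilibrium, and $\beta(m)=\beta^*$ there.*

*(iii) For almost every $\mathbf J$, $\mathcal P=\{\beta\in\mathcal P^*:p(\beta)>0\}$.*

These three parts determine everything that a typical interaction matrix can guarantee about the Jacobian at an equilibrium.

**Corollary 1.** *For almost every $\mathbf J$ and every set $\mathcal S\subseteq\mathcal B$, the following are equivalent:*

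*(a) Every regular specification has an equilibrium with $\beta(m)\in\mathcal S$.*

*(b) Every regular specification with a unique equilibrium has $\beta(m)\in\mathcal S$.*

*(c) $\mathcal P\subseteq\mathcal S$.*

Here (a) implies (b) directly, (b) implies (c) by part (ii), and (c) implies (a) by parts (i) and (iii).

The set $\mathcal S$ can describe stability when types adjust at different speeds. It can also impose signs or bounds on the policy responses $\partial m/\partial h=(I-\beta\mathbf J)^{-1}\beta$. Any such conclusion that holds whenever equilibrium is unique continues to hold at some equilibrium under multiplicity.

### 3.2. A Fixed Point Theorem

Part (i) of Theorem 2 does not depend on choices being binary. It follows from the next result. A zero of a map $H$ is *nondegenerate* if the Jacobian $H'$ is nonsingular there.

**Theorem 3.** *Let $\mathcal Z$ be a compact convex set of real $K\times K$ matrices, and let $A\in\mathcal Z$ have $\det A>0$. Let $H:\mathbb R^K\to\mathbb R^K$ be continuously differentiable, with $H(z)-Az$ bounded and $H'(z)\in\mathcal Z$ for all $z$. Let $\mathcal N$ be the connected component of $A$ in*

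$$
\mathcal Z_+=\{M\in\mathcal Z:\det M\geq0\}.
$$

*Then $H$ has a zero $x$ with $H'(x)\in\mathcal N$. If all zeros are nondegenerate and there is more than one, at least two have this property.*

Convexity enters through the following observation, which I prove here because it explains the method.

**Lemma 1.** *Suppose $\mathcal Z_+$ is the union of disjoint closed sets $\mathcal Z_0$ and $\mathcal Z_1$. Then a matrix in $\mathcal Z_0$ and a matrix in $\mathcal Z_1$ cannot share a nonzero null vector.*

*Proof.* Otherwise, every matrix on the segment between them would be singular. The segment would lie in $\mathcal Z_+$ and join the two sets. $\square$

The difference of two zeros of $H$ is a null vector of the average Jacobian between them. Lemma 1 therefore gives each pair of zeros a label, 0 or 1. The Appendix shows that these labels satisfy a linear identity and a quadratic identity, and that together they produce a projection matrix.

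The theorem also gives a stability result for general smooth models.

**Corollary 2.** *Let $Q:\mathbb R^K\to\mathbb R^K$ be bounded and continuously differentiable, with $\det(I-Q')\neq0$ at every fixed point. Let $\mathcal D$ be a compact convex set containing zero and all the Jacobians of $Q$. Suppose $\rho(\mathbf D)$ is a simple eigenvalue of every $\mathbf D\in\mathcal D$ with $\rho(\mathbf D)\geq1$. Then $Q$ has a locally stable fixed point, and it has at least two if its fixed point is not unique.*

This criterion can be applied, for example, to multinomial logit models with social interactions, whose choice probabilities are bounded and have bounded derivatives.

## 4. Conclusion

For almost every interaction matrix, I showed that stable equilibria exist in all regular specifications within given density bounds exactly when stability can be lost only by tipping. The same argument characterizes every restriction on equilibrium Jacobians that such a matrix can guarantee. I do not know whether simplicity can be dropped from the existence claim for *every* matrix. The remaining cases are those in which the principal region touches other parts of the set $\{p\geq0\}$, and the labels of Lemma 1 cannot separate such parts.

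## Appendix

Theorem 1 is derived from Theorem 2, and Theorem 2 from Theorem 3. The proof of Theorem 3 uses only Lemma 1 and standard facts.

### Proof of Theorem 1

I use only that $\rho$ is continuous, positively homogeneous, and at least as large as every positive real eigenvalue. The proof therefore also covers $\rho_U$. Two facts are needed.

**(a)** If $\rho(\mathbf D)\leq1$, then $\det(I-\mathbf D)\geq0$, with equality only if one is an eigenvalue. This holds because real eigenvalues are at most one and the others come in conjugate pairs.

**(b)** Suppose $\rho(\mathbf D^*)=1$ and one is a simple eigenvalue of $\mathbf D^*$. If $\mathbf D$ is close to $\mathbf D^*$ and $\rho(\mathbf D)>1$ is an eigenvalue of $\mathbf D$, then $\det(I-\mathbf D)<0$. Indeed, $\mathbf D$ has exactly one eigenvalue $\mu$ near one, so $\mu=\rho(\mathbf D)$. Also, $\det(I-\mathbf D)=(1-\mu)q(\mathbf D)$, where $q$ is continuous and $q(\mathbf D^*)>0$.

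*Part (i).* Let $\mathcal S=\{\beta\in\mathcal B:\rho(\beta\mathbf J)\leq1\}$. By (a), this is a closed subset of $\{p\geq0\}$, and it contains all small $\beta$.

If $\beta\notin\mathcal S$, then $\beta/\rho(\beta\mathbf J)$ is critical, so $\rho(\beta\mathbf J)$ is an eigenvalue of $\beta\mathbf J$. By (b), all such $\beta$ near a given critical point have $p(\beta)<0$. Hence $\mathcal S$ is also open in $\{p\geq0\}$, and $\mathcal P^*\subseteq\mathcal S$.

The equilibria in Theorem 2(i) therefore have $\rho\leq1$. They have $p\neq0$ by regularity, so they are not critical, and they are locally stable.

*Part (ii).* By (a), $p(t\beta)>0$ for $0<t\leq1$. So $t\beta\in\mathcal P$ for some $t>1$. Theorem 2(ii) gives a regular specification whose unique equilibrium has spectral radius $t$. Uniqueness, regularity, and instability persist for nearby $h$, by compactness and the implicit function theorem.

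*Part (iii).* If $p$ vanishes at every critical point, then $\{\beta\in\mathcal B:\rho(\beta\mathbf J)<1\}$ is open and closed in $\{p>0\}$. It thus contains $\mathcal P$. Now apply parts (i) and (iii) of Theorem 2. $\square$

### Proof of Theorem 2

*Part (i).* Equilibria correspond, through $m=F(y)$, to the zeros of $H_0(y)=y-h-\mathbf JF(y)$. For small $\epsilon>0$, define

$$
H_\epsilon(y)=H_0(y)-\epsilon\mathbf Jy,\qquad \mathcal B_\epsilon=\prod_k[\epsilon,\ \epsilon+\sup f_k]\subset\mathcal B.
$$

Theorem 3 applies to $H_\epsilon$ with $A=I-\epsilon\mathbf J$ and $\mathcal Z=\{I-\mathbf J\beta:\beta\in\mathcal B_\epsilon\}$. Note that $\det(I-\mathbf J\beta)=p(\beta)$.

The map from the compact set $\mathcal B_\epsilon$ onto $\mathcal Z$ has convex fibers, so the preimage of $\mathcal N$ is connected. It contains $\epsilon\mathbf 1$ and therefore lies in $\mathcal P^*$.

The zeros of $H_\epsilon$ are bounded uniformly for small $\epsilon$. By regularity and the implicit function theorem, they are nondegenerate and converge one-to-one to the zeros of $H_0$. Their slope vectors $f(y)+\epsilon\mathbf 1$ converge to the corresponding $\beta(m)\in\mathcal B$. Since there are finitely many equilibria and $\mathcal P^*$ is closed in $\mathcal B$, both claims follow along a subsequence.

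*Part (ii).* The construction varies the slope of $F$ slowly on a logarithmic scale. In this part, all norms are maximum norms or the induced matrix norms.

Choose $0<\delta<1/2$ with $\delta\|\mathbf J\|<1/2$ and $\delta\mathbf 1\in\mathcal P$. Since $\mathcal P$ is open and connected, there is a smooth path $\gamma:\mathbb R\to\mathcal P$ equal to $\beta^*$ on $(-\infty,-1]$ and to $\delta\mathbf 1$ on $[0,\infty)$. Set $\kappa=\max\|\gamma'\|$.

Let $T$ be a smooth odd function with $T(y)=y$ on $[-1,1]$, $0<T'\leq1$, and $T(\infty)=1/(2\delta)$. For $\eta>0$, define

$$
F_k(y)=\tfrac12+\gamma_k(\eta\log|y|)\,T(y),\qquad F_k(0)=\tfrac12.
$$

This function is linear near zero, with slope $\beta^*_k$. Its derivative is $\gamma_k+\eta\gamma_k'$ for $0<|y|\leq1$, and $\delta T'$ for $|y|\geq1$. For small $\eta$, it is therefore a smooth symmetric distribution function whose density is positive and has supremum below $b_k$.

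Set $h=-\frac12\mathbf J\mathbf 1$. The equilibrium condition becomes

$$
y=\mathbf J\big(F(y)-\tfrac12\mathbf 1\big).
$$

The solution $y=0$ has responsiveness $\beta^*$ and is nondegenerate. Suppose there is another solution, with $s=\|y\|>0$.

If $s\leq1$, let $\beta=\gamma(\eta\log s)$. For each $y_k\neq0$,

$$
\big|F_k(y_k)-\tfrac12-\beta_ky_k\big|\leq\kappa\eta\,|y_k|\log(s/|y_k|)\leq\kappa\eta s,
$$

and the left side is zero when $y_k=0$. Hence $\|(I-\mathbf J\beta)y\|\leq\kappa\eta\|\mathbf J\|s$. This is impossible for small $\eta$, because $(I-\mathbf J\beta)^{-1}$ is bounded along the path.

If $s>1$, then $|F_k(y_k)-\frac12|\leq\delta|y_k|+\kappa\eta$ for each $k$. So $s\leq\|\mathbf J\|(\delta s+\kappa\eta)<s$ once $\kappa\eta\|\mathbf J\|<1/2$. Both requirements on $\eta$ are independent of $y$, so the equilibrium is unique.

*Part (iii).* The map $(\mathbf J,\beta)\mapsto I-\beta\mathbf J$ is a submersion when $\beta>0$. By the transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $\mathbf J$ the map $\beta\mapsto I-\beta\mathbf J$ is transverse to each manifold of matrices of fixed rank. Fix such a $\mathbf J$.

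Suppose $I-\beta^0\mathbf J$ has rank $K-r$, with $r\geq1$. Choose a nonsingular submatrix of order $K-r$, and let $\Sigma(\beta)$ be its $r\times r$ Schur complement. Near $\beta^0$, $p$ equals $\det\Sigma$ times a nonvanishing function. Also, $\Sigma(\beta^0)=0$, and transversality says that $\Sigma$ is a submersion there. Its entries can thus be taken as some of the local coordinates.

In a ball around zero, the $r\times r$ matrices with a given strict determinant sign form a connected set, whose closure contains all the singular matrices in the ball. So $\beta^0$ has a neighborhood in which $\{p>0\}$ is connected and is dense in $\{p\geq0\}$.

It follows that the closure of $\mathcal P$ in $\mathcal B$ is open in $\{p\geq0\}$. Being also closed and connected, it equals $\mathcal P^*$. Any point of this closure with $p>0$ belongs to $\mathcal P$. $\square$

### Proof of Theorem 3

I use the Brouwer degree $\deg(H,O)$, which is defined when the zeros of $H$ in the open set $O$ form a compact set (Deimling, 1985, Chapter 1). It is additive over disjoint open sets and is unchanged by removing regions without zeros. It is constant along a homotopy whose zeros in $[0,1]\times O$ form a compact set. On a ball with no zeros on the boundary, it depends only on boundary values.

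Suppose first that all zeros are nondegenerate. They then form a finite set $X$. Let $i_x=\operatorname{sgn}\det H'(x)$. Since $H(z)-Az$ is bounded and $\det A>0$,

$$
\sum_{x\in X}i_x=1. \tag{2}
$$

**Step 1: Labels.** In a compact metric space, a component is the intersection of the open-and-closed sets containing it. So I can split $\mathcal Z_+$ into disjoint compact sets $\mathcal Z_0\supseteq\mathcal N$ and $\mathcal Z_1$, in such a way that, for $x\in X$, $H'(x)\in\mathcal Z_0$ only if $H'(x)\in\mathcal N$. Write $e_x=\mathbb 1\{H'(x)\in\mathcal Z_1\}$, and note that $e_x=1$ implies $i_x=1$.

For $j\in\{0,1\}$, let $R_j$ be the set of unit null vectors of matrices in $\mathcal Z_j$. These sets are compact and symmetric about zero, and they are disjoint by Lemma 1. Choose disjoint open symmetric cones $V_0\supseteq R_0$ and $V_1\supseteq R_1$ in $\mathbb R^K\setminus\{0\}$. Every nonzero null vector of a matrix in $\mathcal Z$ lies in $V_0\cup V_1$.

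For $x\in X$ and any $z$, convexity gives

$$
H(z)=S_x(z)(z-x),\qquad S_x(z)=\int_0^1H'\big(x+s(z-x)\big)\,ds\in\mathcal Z. \tag{3}
$$

Thus, for distinct $x,y\in X$, the difference $y-x$ lies in exactly one $V_j$. Set $c_{xy}=j$. Then $c_{xy}=c_{yx}$. On the diagonal, set $c_{xx}=2e_x$.

**Step 2: A comparison map.** Given $M\in\mathcal Z$ and $L>0$, let $M(s)$ equal $M$ for $s\leq L$, equal $A$ for $s\geq2L$, and be affine in between. Define $G(u)=M(|u|)u$. I claim that, if $M$ is nonsingular or $M\notin\mathcal Z_j$, then

$$
\deg(G,V_j)=2\cdot\mathbb 1\{A\in\mathcal Z_j\}-2\cdot\mathbb 1\{M\in\mathcal Z_j\}. \tag{4}
$$

Let $T_j=\{s\in[L,2L]:M(s)\in\mathcal Z_j\}$. Under the stated condition on $M$, the zeros of $G$ in $V_j$ are exactly its zeros with $|u|\in T_j$. The sets $T_0$ and $T_1$ are compact and disjoint, and $\det M(s)<0$ on the rest of $[L,2L]$.

The points of $[L,2L]$ within a small fixed distance of $T_j$ form finitely many disjoint closed intervals $[s,s']$ that avoid $T_{1-j}$. The determinant is negative at their endpoints, with two possible exceptions. It is positive at the left endpoint $L$ if $M\in\mathcal Z_j$, and at the right endpoint $2L$ if $A\in\mathcal Z_j$.

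On the sphere of radius $s$, $G$ agrees with the linear map $M(s)$. Its degree on the shell $s<|u|<s'$ is therefore

$$
\operatorname{sgn}\det M(s')-\operatorname{sgn}\det M(s).
$$

Summing over the intervals proves (4).

For $x\in X$, I use the homotopy

$$
H_t(z)=(1-t)H(z)+tG(z-x)=\big[(1-t)S_x(z)+tM(|z-x|)\big](z-x). \tag{5}
$$

Its zero set is compact, because $H_t(z)-Az$ is uniformly bounded. The matrix in brackets belongs to $\mathcal Z$, so every zero $z\neq x$ has $(z-x)/|z-x|\in R_0\cup R_1$.

**Step 3: The linear identity.** Fix $x\in X$, and take $M=H'(x)$ and $L=1$. Near $x$, the matrix in (5) is close to $M$, so $x$ is an isolated zero uniformly in $t$. All other zeros lie in the disjoint open sets $x+V_0$ and $x+V_1$. Those in $x+V_1$ therefore form a compact set.

Homotopy invariance and (4) give $\sum_{z\neq x}c_{xz}i_z=-2e_x$. Equivalently,

$$
\sum_{z\in X}c_{xz}i_z=0. \tag{6}
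$$

**Step 4: The quadratic identity.** Fix distinct $x,y\in X$, and write $c=c_{xy}$ and $d=1-c$. Take $M=S_x(y)$. Then $M(y-x)=0$, so $M\in\mathcal Z_c$. Since each $R_j$ is compact and each $V_j$ is an open cone, I can choose $L$ so large that

$$
u/|u|\in R_j\ \text{ and }\ |u|\geq L\quad\Longrightarrow\quad u+x-y\in V_j,\qquad j=0,1. \tag{7}
$$

Let $z\notin\{x,y\}$ be a zero of $H_t$. By Step 2, $z-x\in V_0\cup V_1$. The same is true of $z-y$. If $|z-x|\geq L$, this follows from (7). If $|z-x|\leq L$, it follows from (3) and $M(z-x)=M(z-y)$, which give

$$
H_t(z)=\big[(1-t)S_y(z)+tM\big](z-y).
$$

Now consider the disjoint open sets

$$
O=(x+V_d)\cap(y+V_d),\qquad O'=(x+V_c)\cup(y+V_c).
$$

Both $x$ and $y$ belong to $O'$, so every zero of the homotopy lies in $O\cup O'$. The zeros in $O$ therefore form a compact set.

At $t=1$, any zero in $x+V_d$ has $|z-x|\geq L$, and so belongs to $O$ by (7). Since $M\notin\mathcal Z_d$ and $A\in\mathcal Z_0$, equation (4) gives

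$$
\deg(H,O)=\deg(G,V_d)=2\cdot\mathbb 1\{d=0\}=2c.
$$

For $z\in X$, the product $(c_{xz}-c)(c_{yz}-c)$ equals one if $z\in O$. It equals zero otherwise, including at $z=x$ and $z=y$. Hence

$$
\sum_{z\in X}(c_{xz}-c)(c_{yz}-c)\,i_z=2c.
$$

Expanding, and using (2), (6), and $c^2=c$, gives

$$
\sum_{z\in X}c_{xz}\,i_z\,c_{zy}=c_{xy}. \tag{8}
$$

This also holds when $x=y$. In that case, the left side is $4e_x+\sum_{z\neq x}c_{xz}i_z=2e_x=c_{xx}$.

**Step 5: The projection.** Let $\mathbf C=[c_{xy}]$ and $\mathbf W=\operatorname{diag}(i_x)$. The matrix $\mathbf C$ is symmetric, and (2), (6), and (8) read

$$
\mathbf 1'\mathbf W\mathbf 1=1,\qquad \mathbf C\mathbf W\mathbf 1=0,\qquad \mathbf C\mathbf W\mathbf C=\mathbf C.
$$

It follows that $(\mathbf C+\mathbf 1\mathbf 1')\mathbf W$ is idempotent, and so is

$$
\Pi=I-(\mathbf C+\mathbf 1\mathbf 1')\mathbf W.
$$

Let $n_0$, $n_1$, and $n_-$ count the zeros whose Jacobian lies in $\mathcal Z_0$, lies in $\mathcal Z_1$, or has negative determinant. The diagonal entry $\Pi_{xx}=1-2e_x-i_x$ equals $0$, $-2$, and $2$ in these three cases. By (2), $n_0+n_1-n_-=1$. Since the rank of an idempotent matrix equals its trace,

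$$
\operatorname{rank}\Pi=2(n_--n_1)=2(n_0-1).
$$

Therefore $n_0\geq1$. If there is more than one zero, then $n_-\geq1$ by (2). In that case $\Pi$ has a nonzero diagonal entry, so its rank is positive and $n_0\geq2$. By Step 1, the zeros counted by $n_0$ have Jacobians in $\mathcal N$.

**Step 6: Degenerate zeros.** In general, Sard's theorem gives regular values $v_n\to0$ of $H$. Each $H-v_n$ has a zero $x_n$ with $H'(x_n)\in\mathcal N$. These points are bounded and $\mathcal N$ is closed, so any limit point is a zero of $H$ with Jacobian in $\mathcal N$. $\square$

### Proof of Corollary 2

Apply Theorem 3 with $H(z)=z-Q(z)$, $A=I$, and $\mathcal Z=I-\mathcal D$. By facts (a) and (b) in the proof of Theorem 1, the set $\{\mathbf D\in\mathcal D:\rho(\mathbf D)\leq1\}$ is open and closed in $\{\mathbf D\in\mathcal D:\det(I-\mathbf D)\geq0\}$. It contains zero, so the fixed points from Theorem 3 have $\rho(Q')\leq1$. Equality would make one an eigenvalue, which nondegeneracy excludes. $\square$
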